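\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage{accents}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\rmd{\mathrm d}
\def\G{\mathcal G}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\utilde}[1]{\underaccent{\tilde}{#1}}
\newcommand{\nnorm}[1]{\left\vert\!\left\vert\!\left\vert#1\right\vert\!\right\vert\!\right\vert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An elementary proof of quasi-posterior contraction]{An elementary proof of quasi-posterior contraction for Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the contraction theorem of \cite{atchade15} for quasi-Bayesian neighborhood selection. Sparsity and contraction are both read off one exponential moment inequality, which holds on an event defined by finitely many chi-square and Gaussian deviations. The proof uses no test functions, no packing numbers and no result from random matrix theory. The theorem as printed has two scaling slips, which we show must be corrected. We prove the corrected theorem in full, with explicit constants and a smaller radius.
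\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Suppose that a sparse $p\times p$ precision matrix is to be learned from $n$ Gaussian observations, with $p$ possibly much larger than $n$. Neighborhood selection (\cite{mb06}) does this by regressing each variable on the others. \cite{atchade15} placed independent spike-and-slab priors on these $p$ regressions. The main theorem of that paper says that the resulting quasi-posterior distribution contracts, in all columns simultaneously, at the rate $\sqrt{\bar s\log(p)/n}$, where $\bar s$ is an explicit bound on the node degrees.

The original proof rests on three substantial outside results. Each regression is treated by the method of \cite{atchade17}, which constructs test functions, bounds packing numbers, and sums over shells around the true parameter. The restricted eigenvalue of the random design is taken from \cite{rwy10}, who use Gordon's comparison inequality and Gaussian concentration. Its sparse eigenvalues are taken from \cite{rz13}. For a fixed design, \cite{csv15} avoid tests by bounding the posterior ratio directly, and theirs is the argument closest to ours. However it needs both the compatibility number and the sparse eigenvalues of the sample Gram matrix, so the random matrix theory remains to be supplied. Later analyses, such as \cite{ab18} or the short fixed-design argument of \cite{lgl26}, concern Gaussian slabs and do not cover the theorem.

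Our proof has two steps. The first is a lower bound for the sample Gram matrix, of the form found by \cite{rwy10}. \cite{oliveira13}~Lemma 5.1 (see also \cite{lm14}~Lemma 2.7) derives such bounds by Maurey's sampling method (\cite{pisier81}) from a bound valid for all sparse vectors, which has to be proved separately. We note that the sampling only ever produces sums of a fixed number of signed basis vectors. These form a finite set, and so a union bound on chi-square variables is all that is needed.

The second step is one deterministic moment inequality for the quasi-posterior distribution. Its ingredients, namely Jensen's inequality for the normalizing constant and a split along a cone, are those of the dimension bound of \cite{csv15}. The difference is that we keep the prediction error and the $\ell^1$ error together in the exponent, as is customary for the lasso (\cite{brt09}). One value of a parameter in this inequality gives sparsity, and another bounds these two errors. They are exactly the two quantities that the first step converts into an error in the population norm. Hence contraction needs no second analysis of the posterior ratio, and sample sparse eigenvalues never appear.

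Section \ref{sec:ggm} describes the model, states the results, and explains two corrections that the printed statement requires. Section \ref{sec:conclusion} has a few comments. The complete proof is in Section \ref{sec:proof}.

\section{Gaussian graphical models}\label{sec:ggm}
Let $p\geq 2$, and let $X\in\rset^{n\times p}$ be the data matrix, with columns $X_{\cdot k}$. The parameter is a matrix $\theta\in\rset^{(p-1)\times p}$. We index its $j$-th column $\theta_{\cdot j}$ by $k\neq j$, and view it as a vector of $\rset^p$ whose $j$-th entry is zero. Given arbitrary constants $\sigma_j^2>0$ and priors $\Pi_j$, the quasi-posterior distribution is $\check\Pi_{n,p}(\rmd\theta\vert X)=\prod_{j=1}^p\check\Pi_{n,p,j}(\rmd\theta_{\cdot j}\vert X)$, where
\[
\check\Pi_{n,p,j}(\rmd u\vert X)\propto q_j(u;X)\Pi_j(\rmd u),\qquad q_j(u;X)\eqdef\exp\left(-\frac{\|X_{\cdot j}-Xu\|_2^2}{2\sigma_j^2}\right).
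\]

\subsection{Prior distribution}
For $\delta\in\{0,1\}^{p-1}$, let $\mu_\delta$ be Lebesgue measure on the coordinates with $\delta_k=1$, times the point mass at $0$ on the others. Given a distribution $\{g_s,\;0\leq s\leq p-1\}$ and $\rho_j>0$, put $\lambda_j\eqdef\rho_j/\sigma_j^2$ and
\begin{equation}\label{prior}
\Pi_j(\rmd u)=\sum_\delta\pi_\delta\left(\frac{\lambda_j}{2}\right)^{\|\delta\|_0}e^{-\lambda_j\|u\|_1}\mu_\delta(\rmd u),\qquad \pi_\delta\eqdef g_{\|\delta\|_0}\binom{p-1}{\|\delta\|_0}^{-1}.
\end{equation}

\subsection{Posterior contraction and rate}
\begin{assumption}\label{A1}
$X=Z\vartheta^{-1/2}$, where $\vartheta$ is symmetric positive definite and the entries of $Z\in\rset^{n\times p}$ are independent $\mathbf N(0,1)$ variables.
\end{assumption}

Write $\Sigma\eqdef\vartheta^{-1}$ and $\vartheta_{\min}\eqdef\min_j\vartheta_{jj}$. The target $\theta_\star$ has entries $\theta_{\star kj}=-\vartheta_{kj}/\vartheta_{jj}$, $k\neq j$. Let $s_{\star j}\eqdef\|\theta_{\star\cdot j}\|_0$ and $s_\star\eqdef\max_js_{\star j}$. With $v_T$ denoting the restriction of $v$ to a set $T$ of coordinates, define
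\begin{gather*}
\underline\kappa\eqdef\inf\left\{\frac{v'\Sigma v}{\|v\|_2^2}:\;v\neq0,\;\|v_{T^c}\|_1\leq7\|v_T\|_1\mbox{ for some }|T|\leq s_\star\right\},\\
\utilde\kappa(s)\eqdef\inf_{1\leq\|v\|_0\leq s}\frac{v'\Sigma v}{\|v\|_2^2},\qquad
\tilde\kappa(s)\eqdef\sup_{1\leq\|v\|_0\leq s}\frac{v'\Sigma v}{\|v\|_2^2},
\end{gather*}
where $\inf\emptyset=+\infty$ and $\sup\emptyset=0$. In particular $\underline\kappa>0$ and $\tilde\kappa(1)=\max_k\Sigma_{kk}$.

\begin{assumption}\label{A2}
The priors are given by (\ref{prior}), with $\rho_j^2=54\,\tilde\kappa(1)\,n\log(p)/\vartheta_{jj}$. For some positive constants $c_1,\ldots,c_4$,
\[
c_1p^{-c_3}g_{s-1}\leq g_s\leq c_2p^{-c_4}g_{s-1},\qquad 1\leq s\leq p-1.
\]
\end{assumption}

Throughout, $a_1\eqdef25600$ and $a_2\eqdef1/24$. We keep the sparsity thresholds of \cite{atchade15}, written as $\zeta_j\eqdef s_{\star j}+\frac{2}{c_4}(2+b_js_{\star j})$, with
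\begin{equation}\label{def:b}
b_j\eqdef\frac{\log(4ep)}{\log(p)}+\frac{6912}{\sigma_j^2\vartheta_{jj}}\frac{\tilde\kappa(1)}{\underline\kappa}+\frac{\sigma_j^2\vartheta_{jj}}{24(\log(p))^2}\frac{\tilde\kappa(s_\star)}{\tilde\kappa(1)}.
\end{equation}

\begin{theorem}\label{thm1}
Under H\ref{A1} and H\ref{A2}, suppose that $p^{c_4}\geq8c_2\max(1,2c_2)$ and
\begin{equation}\label{eq:n}
n\geq a_1\max\left(1,\;s_\star\frac{\tilde\kappa(1)}{\underline\kappa}\right)\log(p).
\end{equation}
Then
\[
\PE\left[\check\Pi_{n,p}\left(\|\theta_{\cdot j}\|_0\geq\zeta_j\mbox{ for some }j\;\vert X\right)\right]\leq2e^{-a_2n}+\frac4p.
\]
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proof:thm1}.
\end{proof}

For the main result, let $\bar s\eqdef\max_j\bar s_j$, where $\bar s_j\eqdef s_{\star j}+\zeta_j$ when $s_{\star j}>0$ and $\bar s_j\eqdef1$ when $s_{\star j}=0$. Let
\[
M_0\eqdef\max\left(96,\Big(4+\frac{c_4(2+c_3)}2\Big)\max_j\sigma_j^2\vartheta_{jj}\right),\qquad
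\epsilon\eqdef\sqrt{\frac{\bar s\log(p)}{n\,\vartheta_{\min}\,\utilde\kappa(\bar s)}}.
\]

\begin{theorem}\label{thm2}
Under H\ref{A1} and H\ref{A2}, suppose that $p\geq\max(24e,2/c_1)$, $p^{c_4}\geq8c_2\max(1,2c_2)$,
\[
n\geq a_1s_\star\frac{\tilde\kappa(1)}{\underline\kappa}\log(p)\quad\mbox{and}\quad n\geq a_1\bar s\log(p).
\]
Then, with $\nnorm{\theta}\eqdef\max_j\|\theta_{\cdot j}\|_2$,
\[
\PE\left[\check\Pi_{n,p}\left(\nnorm{\theta-\theta_\star}>M_0\epsilon\;\vert X\right)\right]\leq2e^{-a_2n}+\frac5p.
\]
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proof:thm2}.
\end{proof}

\begin{remark}[comparison with the original statement]\label{rem:compare}
Theorem \ref{thm2} corresponds to Theorem 7 of \cite{atchade15}, which has the larger bound $3(e^{-a_2n}+4/p)$ and, in place of $\epsilon$,
\[
\epsilon_0\eqdef12\sqrt6\,\frac{\sqrt{\tilde\kappa(1)}}{\utilde\kappa(\bar s)}\sqrt{\frac{\bar s\log(p)}n}.
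\]
Two corrections are involved. First, the $\kappa$'s are defined there with $\vartheta$ instead of $\Sigma$, although the random matrix results applied to them concern the covariance. Second, the original proof produces the radius $4\rho_j\sqrt{\bar s}/(n\utilde\kappa(\bar s))=\epsilon_0/\sqrt{\vartheta_{jj}}$ for column $j$, and the factor $1/\sqrt{\vartheta_{jj}}$ is missing from the statement.

Since $\utilde\kappa(\bar s)\leq\min_k\Sigma_{kk}$ and $1/\vartheta_{jj}\leq\Sigma_{jj}\leq\tilde\kappa(1)$, we have
\[
\frac{\epsilon^2}{\epsilon_0^2}=\frac{\utilde\kappa(\bar s)}{864\,\tilde\kappa(1)\,\vartheta_{\min}}\leq\frac1{864}\min\left(\frac1{\vartheta_{\min}},\;\min_k\Sigma_{kk}\right).
\]
Thus $\epsilon$ is always smaller than the corrected radius $\epsilon_0/\sqrt{\vartheta_{\min}}$. It is smaller than $\epsilon_0$ itself when, for example, $\Sigma$ or $\vartheta$ has unit diagonal.

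Theorem \ref{thm1} is Theorem 5 of the same paper, with the first correction. For the empty graph, (\ref{eq:n}) makes explicit the condition $n\geq a_1\log(p)$, which the original proof also uses.
\end{remark}

\begin{remark}[the printed statement needs correcting]
Take $\vartheta=t\vartheta_0$, with $t>0$ and $\vartheta_0$ not diagonal, and $\sigma_j^2=1/\vartheta_{jj}$. Whichever matrix defines the $\kappa$'s, the conditions on $n,p$ do not depend on $t$. Neither do $\bar s$, $M_0$, $\theta_\star\neq0$, nor, given $Z$, the bounded positive continuous functions $q_j(\cdot;X)$. For any proposed $a_1,a_2$, fix $p$ and then $n$ so large that the conditions hold and $3(e^{-a_2n}+4/p)<1$.

If the $\kappa$'s are defined with $\vartheta$, then $\lambda_j\propto t$ and $\epsilon_0\propto t^{-1/2}$. As $t\to\infty$ the prior, and hence the quasi-posterior distribution, converges weakly to the point mass at $0$, while $\epsilon_0\to0$. If they are defined with $\Sigma$, the quasi-posterior distribution does not depend on $t$ and has no atom at $\theta_\star$, while $\epsilon_0\propto t^{1/2}\to0$ as $t\to0$. In both cases the expected mass of $\{\nnorm{\theta-\theta_\star}>M_0\epsilon_0\}$ tends to $1$, by dominated convergence. So the statement fails as printed, and still fails after the first correction alone.
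\end{remark}

\section{Some concluding remarks}\label{sec:conclusion}
The argument treats all values of $\sigma_j^2\vartheta_{jj}$ alike, because it never uses $q_j$ as a likelihood. It also gives an $\ell^1$ rate: by (\ref{eq:R}) below and $\tilde\kappa(1)\vartheta_{jj}\geq1$, we have $\max_j\|\theta_{\cdot j}-\theta_{\star\cdot j}\|_1\leq2M_0\bar s\sqrt{\log(p)/n}$ outside the same exceptional set. As in the original theorem, the scales $\sigma_j^2$ are fixed and $\rho_j$ depends on $\vartheta$. Data-driven choices of these parameters are not covered.

\section{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}\label{sec:proof}
We abbreviate $K\eqdef\tilde\kappa(1)$ and $\ell\eqdef\log(p)$. Under H\ref{A1}, the residual $\eta_j\eqdef X_{\cdot j}-X\theta_{\star\cdot j}=X\vartheta_{\cdot j}/\vartheta_{jj}$ has distribution $\mathbf N(0,I_n/\vartheta_{jj})$ and is independent of $\{X_{\cdot k},\;k\neq j\}$. Besides the Gaussian tail bound, we use Chernoff's bound $(xe^{1-x})^{n/2}$ for the tail of $\chi^2_n/n$ beyond $x$. At $x=1/2$ and $x=2$ it gives
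\begin{equation}\label{eq:chi}
\PP(\chi_n^2\leq n/2)\leq e^{-n/12},\qquad\PP(\chi_n^2\geq2n)\leq e^{-n/12}.
\end{equation}

\begin{lemma}\label{lem:event}
Assume H\ref{A1}, H\ref{A2} and $n\geq2400\,\ell$. There is an event $\G$, with $\PP(\G^c)\leq2e^{-n/24}+2/p$, on which
\begin{align}
\|X_{\cdot k}\|_2^2&\leq2nK&&\mbox{for all }k,\label{G1}\\
|\eta_j'X_{\cdot k}|&\leq\rho_j/2&&\mbox{for all }k\neq j,\label{G2}\\
\frac n2\,v'\Sigma v&\leq\|Xv\|_2^2+100K\ell\,\|v\|_1^2&&\mbox{for all }v\in\rset^p.\label{G3}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{eq:chi}), (\ref{G1}) fails with probability at most $pe^{-n/12}\leq e^{-n/24}$. Conditionally on a column $X_{\cdot k}$ with $\|X_{\cdot k}\|_2^2\leq2nK$, the inequality in (\ref{G2}) fails with probability at most $2\exp(-\vartheta_{jj}\rho_j^2/(16nK))\leq2p^{-3}$. There are fewer than $p^2$ pairs $(j,k)$.

Let $Q\eqdef X'X-\frac n2\Sigma$ and $m\eqdef\lfloor n/(48\ell)\rfloor$, so that $m-1\geq n/(50\ell)$. Let $V$ be the set of sums of $m$ signed basis vectors $\pm e_k$, with repetitions allowed. Then $|V|\leq(2p)^m\leq e^{n/24}$. For fixed $z\neq0$ we have $\|Xz\|_2^2/z'\Sigma z\sim\chi^2_n$. By (\ref{eq:chi}), outside an event of probability at most $e^{-n/24}$,
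\begin{equation}\label{eq:finite}
z'Qz\geq0\quad\mbox{for all }z\in V.
\end{equation}
Let $\G$ be the event where (\ref{G1}), (\ref{G2}) and (\ref{eq:finite}) hold.

To prove (\ref{G3}) on $\G$, fix $X$ and, by homogeneity, take $\|v\|_1=1$. Let $z\in V$ be the sum of $m$ independent vectors, each equal to $\mathrm{sign}(v_k)e_k$ with probability $|v_k|$. Each summand has mean $v$, so averaging (\ref{eq:finite}) over $z$ gives
\[
0\leq m(m-1)\,v'Qv+m\sum_k|v_k|Q_{kk}.
\]
Since $Q_{kk}\leq2nK$, it follows that $v'Qv\geq-2nK/(m-1)\geq-100K\ell$.
\end{proof}

We measure the error in column $j$ by
\[
D_j(u)\eqdef\frac{\|Xv\|_2^2+\rho_j\|v\|_1}{4\sigma_j^2},\qquad\mbox{where }v=u-\theta_{\star\cdot j}.
\]
The two theorems will follow from the cases $t=0$ and $t=1/2$ of the next inequality.

\begin{lemma}\label{lem:moment}
Assume H\ref{A1}, H\ref{A2} and (\ref{eq:n}). Fix $j$ and write $s=s_{\star j}$. On $\G$, for $0\leq k\leq p-1$ and $0\leq t<1$,
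\[
\int_{\{\|u\|_0=k\}}e^{tD_j(u)}\,\check\Pi_{n,p,j}(\rmd u\vert X)\leq\left(\frac{p^{b_j}}4\right)^s\frac{g_k}{g_s}\left(\frac4{1-t}\right)^k.
\]
\end{lemma}
\begin{proof}
We drop the index $j$ from $\sigma,\rho,\lambda,\eta,D$. Put $r=\sigma^2\vartheta_{jj}$, $\beta=\theta_{\star\cdot j}$ and $v=u-\beta$, and let $T$ be the support of $\beta$. Expanding the square in $q_j$ gives
\[
\check\Pi_{n,p,j}(\rmd u\vert X)=\frac{e^{L(u)}}N\sum_\delta\pi_\delta\left(\frac\lambda2\right)^{\|\delta\|_0}\mu_\delta(\rmd u),
\]
where $N$ is the normalizing constant and
\[
L(u)\eqdef\frac{2\eta'Xv-\|Xv\|_2^2}{2\sigma^2}+\lambda\left(\|\beta\|_1-\|u\|_1\right).
\]

To bound $N$ from below, keep only the term where $\delta$ is the indicator of $T$, for which $\pi_\delta\geq g_sp^{-s}$, and use $\|\beta\|_1-\|u\|_1\geq-\|v\|_1$. What remains is an average over a vector $v$ supported on $T$, with independent Laplace entries of mean $0$ and variance $2/\lambda^2$. By Jensen's inequality and (\ref{G1}),
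\begin{equation}\label{eq:N}
N\geq g_sp^{-s}\exp\left(-\sum_{i\in T}\frac{\|X_{\cdot i}\|_2^2}{\sigma^2\lambda^2}\right)\geq g_sp^{-s}\exp\left(-\frac{rs}{27\ell}\right).
\end{equation}

To bound $L$ from above, use $\eta'Xv\leq\rho\|v\|_1/2$, which follows from (\ref{G2}), and $\|\beta\|_1-\|u\|_1\leq\|v_T\|_1-\|v_{T^c}\|_1$. These give
\[
4\sigma^2\left(L(u)+D(u)\right)\leq\rho\left(7\|v_T\|_1-\|v_{T^c}\|_1\right)-\|Xv\|_2^2.
\]
The right-hand side can be positive only if $\|v_{T^c}\|_1<7x$, where $x\eqdef\|v_T\|_1$. In that case $s\geq1$, $\|v\|_1\leq8x$ and $v'\Sigma v\geq\underline\kappa\|v\|_2^2\geq\underline\kappa x^2/s$. By (\ref{G3}) and (\ref{eq:n}),
\[
\|Xv\|_2^2\geq\left(\frac{n\underline\kappa}{2s}-6400K\ell\right)x^2\geq\frac{n\underline\kappa}{4s}\,x^2.
\]
Since $7\rho x-n\underline\kappa x^2/(4s)\leq49\rho^2s/(n\underline\kappa)$, we have in all cases
\[
L(u)+D(u)\leq A\eqdef\frac{662\,Ks\ell}{r\,\underline\kappa}.
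\]

As $D(u)\geq\lambda\|v\|_1/4$, this yields $L(u)+tD(u)\leq A-(1-t)\lambda\|v\|_1/4$. For $\|\delta\|_0=k$, integrating one coordinate at a time, we obtain
\[
\left(\frac\lambda2\right)^k\int e^{L(u)+tD(u)}\mu_\delta(\rmd u)\leq e^A\left(\frac4{1-t}\right)^k.
\]
Only these $\delta$ charge $\{\|u\|_0=k\}$, and their weights $\pi_\delta$ add up to $g_k$. Finally $e^A/N\leq(p^{b_j}/4)^s/g_s$ by (\ref{eq:N}) and (\ref{def:b}), because $\tilde\kappa(s_\star)\geq K$ when $s\geq1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{sec:proof:thm1}
The condition on $p$ says that $\gamma\eqdef4c_2p^{-c_4}\leq\min(1/2,p^{-c_4/2})$. Fix $j$ and write $s=s_{\star j}$. By H\ref{A2}, $4^{k-s}g_k/g_s\leq\gamma^{k-s}$ for $k\geq s$. On $\G$, Lemma \ref{lem:moment} with $t=0$ therefore gives
\begin{equation}\label{eq:sparse}
\check\Pi_{n,p,j}\left(\|u\|_0\geq\zeta_j\,\vert X\right)\leq p^{b_js}\sum_{k\geq\zeta_j}\gamma^{k-s}\leq2p^{b_js-c_4(\zeta_j-s)/2}=\frac2{p^2}.
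\end{equation}
Sum over $j$ and add $\PP(\G^c)$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{sec:proof:thm2}
The hypotheses imply (\ref{eq:n}), since $\bar s\geq1$. We work on $\G$, fix $j$, and write $s=s_{\star j}$ and $c=4+c_4(2+c_3)/2$. By H\ref{A2} and the conditions on $p$, we have $8^kg_k\leq g_0\leq p^{(1+c_3)s}g_s$ for all $k$. Taking $t=1/2$ in Lemma \ref{lem:moment} and summing over the $p$ values of $k$, we get
\[
\int e^{D_j(u)/2}\,\check\Pi_{n,p,j}(\rmd u\vert X)\leq p^{1+(b_j+1+c_3)s}\leq p^{c\bar s-2}.
\]
The last step is clear if $s=0$. If $s\geq1$, it holds because $b_j\geq1$ gives
\[
3+(b_j+1+c_3)s\leq(2+c_3)(2+b_js)=\frac{c_4(2+c_3)}2(\zeta_j-s)\leq c\bar s.
\]
By Markov's inequality and (\ref{eq:sparse}), outside a set of $\check\Pi_{n,p,j}$-mass at most $3/p^2$ we have both $D_j(u)\leq2c\bar s\ell$ and $\|u\|_0<\zeta_j$. Take such a $u$, and let $v=u-\theta_{\star\cdot j}$. Since $c\sigma_j^2\vartheta_{jj}\leq M_0$,
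\begin{equation}\label{eq:R}
\|Xv\|_2^2+\rho_j\|v\|_1\leq R\eqdef\frac{8M_0\bar s\ell}{\vartheta_{jj}}.
\end{equation}
Inserting this in (\ref{G3}), and using $M_0\geq96$ and $n\geq a_1\bar s\ell$, we find
\[
\frac n2\,v'\Sigma v\leq R+\frac{100K\ell R^2}{\rho_j^2}=R\left(1+\frac{800}{54}\,\frac{M_0\bar s\ell}n\right)\leq\frac{M_0R}{16}.
\]
That is, $v'\Sigma v\leq M_0^2\bar s\ell/(n\vartheta_{jj})$.

It remains to check that $v'\Sigma v\geq\utilde\kappa(\bar s)\|v\|_2^2$. If $s_\star\geq1$, this follows from $\|v\|_0\leq s+\zeta_j\leq\bar s$ (an isolated node has $\zeta_j=4/c_4$, which no other threshold falls below). If $s_\star=0$, then $\Sigma$ is diagonal and $\utilde\kappa(\bar s)$ is its smallest eigenvalue. Hence $\|v\|_2\leq M_0\epsilon$. Summing the exceptional masses over $j$ and adding $\PP(\G^c)$ gives the bound $2e^{-n/24}+5/p$. \qed

\end{document}
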